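# Short Proofs for the Oracle Measures in the Branch Learning Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ott and Stephan determined the oracles with which controller synthesis captures branch learning, and those with which branch learning captures synthesis. We give a simpler, self-contained proof of this result. It also yields their theorems on the trivial, omniscient and inference degrees of synthesis and of weak BC-learning. One standard tree construction reduces the search for a branch to the search for a number with a $\Pi_2$ property. The central lower bounds then come from a single such property: $W_e$ is infinite or bounded by $k$. The original proofs import four theorems on function learning. Three of them become unnecessary, and the fourth is proved directly. Only textbook recursion theory is assumed.

## 1 Introduction

In the branch learning model of Kummer and Ott [7], a machine reads a recursive tree and has to find an infinite recursive branch. The tree stands for a process, or for a closed game, and the branch for a controller. A *learner* sees only the characteristic function of the tree, but may revise its guess. A *synthesizer* gets a program for the tree, but answers only once. Synthesis is also called uniform computation (*Uni*).

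Ott and Stephan [10] measured the gap between the two approaches by the oracles needed to close it. Their main result is spread over several numbered statements, which we collect in a table. In rows with two inclusions, the condition characterizes each of them.

| Inclusion | holds exactly if | in [10] | here |
|---|---|---|---|
| $BranchWBC \subseteq Uni[A]$ | $A \geq_T K'$ | 7.8 | 4.1 |
| $BranchEx,\ BranchBC \subseteq Uni[A]$ | $A \geq_T K$ | 6.5, 7.7 | 4.2 |
| $Uni \subseteq BranchFin[A],\ BranchOnl[A]$ | never | 4.4 | 6.2 |
| $Uni \subseteq BranchEx[A],\ BranchBC[A]$ | $A$ is high | 6.4, 7.5 | 6.5 |
| $Uni \subseteq BranchWBC[A]$ | $REC \in BC[A]$ | 7.4 | 7.1 |

We prove the whole table. We also prove the versions for total synthesizers [10, 5.3, 6.6, 7.9] and the degree theorems for *Uni* and *BranchWBC* [10, 4.6, 4.8, 4.9, 7.2, 7.10], all at their original strength.

The only earlier proofs known to us are those in [7, 10]. In [10] these results use nine families of trees, propositions from [7], and four theorems on function learning:

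1. $BC \not\subseteq EX[A]$ unless $A$ is high [8].
2. Vacillating between finitely many correct programs gives no more power than EX-learning, also relative to an oracle (see [4]).
3. If $BC[A]=BC$, then $A$ is recursive in a 1-generic set below $K$ [5, 8].
4. If $REC \in EX[A]$, then $A$ is high [1].

We need none of the first three. Instead of converting hard classes of functions into trees, we ask for a number $k$ such that $W_e$ is infinite or bounded by $k$. A weak BC-learner succeeds by guessing $0,1,2,\dots$. A synthesizer must commit to one $k$, and so computes $K'$. A learner whose answers stay bounded supplies such a $k$ in the limit, so its oracle is high. Hence a learner with a non-high oracle gives infinitely many answers on some tree, and we can make these answers spell out any given set below $K$. This replaces (1) and (2). A three-line lemma replaces (3), and Lemma 6.3 proves (4). The nine families give way to one construction, which is verified once.

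Several ingredients are not ours. Trees of witnesses are standard, and our layout follows [10, Definition 4.2]. The idea of enumerating the indices of infinite sets from bounds on the finite ones occurs in [10, Theorems 4.12 and 7.8]. Lemma 4.3 isolates the argument of [10, Theorems 4.8 and 4.9]; what we add is that the same argument, one jump higher, replaces (3). Theorems 5.1, 6.2 and 7.1 follow [10], and the upper bounds are the usual search and amalgamation arguments (see [4, 7]). Lemma 6.3 combines the domination idea of Adleman and Blum [1] (see also [2]) with a one-point diagonalization like that of [8]. Bounding a finite enumerated set is also a familiar problem in Weihrauch complexity [6], and Brattka [3] relates it to finding programs.

## 2 Notation and Definitions

We fix an acceptable numbering $\varphi_0,\varphi_1,\dots$ with domains $W_e$. The finite approximations after $s$ steps are $\varphi_{e,s}$ and $W_{e,s}$. The halting problem is $K$, with enumeration $(K_s)$. A set $A$ is *high* if $K' \leq_T A'$. *REC* is the class of total recursive functions. Sets are identified with their characteristic functions, and finite strings over $\omega$ with their code numbers. We write $f\restriction n$ for $f(0)\dots f(n-1)$.

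*Fin*, *Inf* and *Cof* are the sets of $e$ for which $W_e$ is finite, infinite and cofinite. Besides the $S^m_n$-Theorem we use the following (see [9, 11]).

**Fact 2.1.** *A set is r.e. in $A'$ iff it is $\Sigma_2$ in $A$. A set is recursive in $A'$ iff it has a pointwise convergent $A$-recursive approximation. Inf is many-one complete for $\Pi_2$, so $Fin \equiv_T Inf \equiv_T K'$. Moreover, $Cof \equiv_T K''$.*

A *tree* is a set of strings closed under prefixes. By a *branch* of $T$ we always mean an $f \in REC$ with $f\restriction n \in T$ for all $n$. *TREE* is the class of recursive trees that have a branch. The following criteria are those of [7, 10].

**Definition 2.2.** A learner is a machine $M^A$ with oracle $A$ which reads the characteristic function of a tree and prints guesses. A class $\mathcal C \subseteq TREE$ belongs to one of the criteria below if some learner behaves as indicated on every $T\in\mathcal C$.

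- $BranchFin[A]$: it prints one guess, which is an index of a branch of $T$.
- $BranchOnl[A]$: the sequence of its guesses is itself a branch of $T$.
- $BranchWBC[A]$: it prints an infinite sequence of guesses, almost all of which are indices of branches of $T$.
- $BranchBC[A]$: as for WBC, and almost all guesses compute the same branch.
- $BranchEx[A]$: as for WBC, and almost all guesses are equal.

$REC\in BC[A]$ means that some $M^A$, reading any $f\in REC$, prints an infinite sequence in which almost all entries are indices of $f$.

In [10] a learner has to respond after every datum. This makes no difference: run our learner for $n$ steps on the first $n$ data, and fill the pauses with "?" or with repetitions, as the criterion requires.

**Definition 2.3.** A class $\mathcal C\subseteq TREE$ is in $Uni[A]$ if some partial $A$-recursive function $g$ maps every index of every $T\in\mathcal C$ to an index of a branch of $T$. It is in $TUni[A]$ if this *synthesizer* $g$ can be chosen total.

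We omit the empty oracle. All criteria are monotone in the Turing degree of the oracle. Clearly $BranchFin[A]\subseteq BranchOnl[A]$ and $BranchEx[A]\subseteq BranchBC[A]\subseteq BranchWBC[A]$. Also $BranchOnl\subseteq Uni=TUni$, since the synthesized program can itself run the online learner on $\varphi_e$, or wait for $g(e)$ to converge.

## 3 From Branches to Numbers

**Definition 3.1.** A *problem* is given by a recursive predicate $Q$. A number $k$ is a *solution* for the instance $f\in REC$ if $(\forall n)(\exists t)\,Q(f\restriction (n+1),k,t)$. The tree $T_f$ consists of all prefixes of the strings
$$k\,f(k)\,t_0\dots t_{m-1}\qquad\text{with } k,m\in\omega \text{ and } (\forall n<m)\,Q(f\restriction(n+1),k,t_n).$$

Mostly the instance is a number $e$, regarded as a constant function, and we write $T_e$. Thus every $\Pi_2$ relation between $e$ and $k$ is the solution relation of a problem.

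**Lemma 3.2.** *For every problem:*

*(1) $T_f$ and $f$ can be computed from each other, uniformly in $f$.*

*(2) The first value of any branch of $T_f$ is a solution for $f$.*

*(3) From $k$ and an index of $f$ one can compute a program which, if $k$ is a solution for $f$, computes a branch of $T_f$.*

*Proof.* Membership in $T_f$ is decided by finitely many tests on $f$, and $f(k)$ is the unique $y$ with $ky\in T_f$. This gives (1). A branch starting with $k$ lists a witness $t_n$ for every $n$, which gives (2). For (3), the program outputs $k$ and $f(k)$ and then searches for $t_0,t_1,\dots$ in turn. □

For a number instance $e$ we call the program in (3) $p(e,k)$. By (1), learners and synthesizers working on $T_e$ know $e$.

The *answer* of a program $h$ is $\varphi_h(0)$, if this is defined. For a synthesizer $g$, let $a_g(e)$ be the answer of $g(i)$, where $i$ is an index of $T_e$ computed from $e$. For a learner $M^A$, let $V(f)$ be the set of answers of its guesses on $T_f$. Lemma 3.2 immediately gives:

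**Fact 3.3.** *(1) If $\mathcal C\in Uni[A]$ via $g$, then $a_g$ is partial $A$-recursive, and $a_g(e)$ is a solution for $e$ whenever $T_e\in\mathcal C$.*

*(2) $V(f)$ is uniformly r.e. in $A$ and $f$. If $M^A$ WBC-learns $T_f$, then $V(f)$ contains a solution and only finitely many non-solutions. If $M^A$ BC-learns $T_f$, then $V(f)$ is moreover finite.*

We now come to the central problem.

**Definition 3.4.** A number $k$ is *safe* for $e$ if $W_e$ is infinite or $W_e\subseteq\{0,\dots,k\}$.

This relation is $\Pi_2$. Every $e$ has a safe number, and every number above a safe one is safe.

**Lemma 3.5.** *If Inf is r.e. in $A$, then $K'\leq_T A$. In particular, this holds if there is an $A$-recursive function $b$ such that $b(e)$ is safe for $e$, for all $e$.*

*Proof.* Since $\overline K\leq_m Inf$, the set $\overline K$ is r.e. in $A$, and so $K\leq_T A$. Then *Fin*, being r.e. in $K$, is also r.e. in $A$. Hence $Inf\leq_T A$. For the second claim, note that $e\in Inf$ iff $W_e$ has an element above $b(e)$. □

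## 4 Uniform Computation

We first measure what synthesis needs in order to capture learning.

**Theorem 4.1.** $BranchWBC\subseteq Uni[A]\iff TREE\in Uni[A]\iff K'\leq_T A$.

*Proof.* The statement "$\varphi_i$ is total and $\varphi_e(\varphi_i\restriction n)=1$ for all $n$" is $\Pi_2$, so with $K'$ one can search for such an $i$. Thus the third condition implies the second, which implies the first.

Assume the first. Let the solutions for $e$ be its safe numbers. The class $\{T_e: e\in\omega\}$ is WBC-learned as follows:

> *On $T_e$, print $p(e,0),\,p(e,1),\,p(e,2),\dots$*

So it has an $A$-recursive synthesizer $g$. Every $a_g(e)$ is safe for $e$, and Lemma 3.5 gives $K'\leq_T A$. □

**Theorem 4.2.** $BranchEx\subseteq Uni[A]\iff BranchBC\subseteq Uni[A]\iff K\leq_T A$.

*Proof.* Let $K(e)$ be the only solution for $e$. The guesses $p(e,K_s(e))$, $s=0,1,\dots$, EX-learn $\{T_e:e\in\omega\}$. Any synthesizer $g$ for this class has $a_g=K$. So either inclusion implies $K\leq_T A$.

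It remains to show $BranchBC\subseteq Uni[K]$. Given an index $e$ of a tree in a BC-learnable class, let $h_0,h_1,\dots$ be the learner's guesses on $\varphi_e$. Use $K$ to find an $n$ such that no two of the functions $\varphi_{h_m}$, $m\geq n$, converge to different values on the same argument. This condition is $\Pi_1$ and holds for all large $n$. Output an index of the union of these functions. The union is a partial recursive function extending the branch to which the learner converges, so it equals that branch. □

For the inference degrees we use the following lemma.

**Lemma 4.3.** *Let $U$ and $\overline D$ be r.e. in $B$, while $D$ is not. If $U$ contains $A\times D$ and is disjoint from $\overline A\times\overline D$, then $A$ is r.e. in $B$.*

*Proof.* We claim that $x\in A$ iff $(x,y)\in U$ for some $y\in\overline D$. If $x\notin A$, there is no such $y$. If $x\in A$ and there were none, then $D=\{y:(x,y)\in U\}$ would be r.e. in $B$. □

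**Definition 4.4.** For $D=\overline K$ and $D=Inf$ we define a problem with instances $\langle x,y\rangle$.

- If $D=\overline K$, the only solution is $K(y)$.
- If $D=Inf$, then $0$ is a solution iff $W_y$ is infinite, and $k>0$ is a solution iff $W_y\subseteq\{0,\dots,k\}$.

In both cases a solution exists, and any solution is $0$ iff $y\in D$. Let $\mathcal C(A,D):=\{T_{\langle x,y\rangle}: A(x)=D(y)\}$.

**Theorem 4.5.** *Suppose that $K\not\leq_T B$ or $K\leq_T A$. Then*
$$Uni[A]\subseteq Uni[B]\iff A\leq_T B\ \text{ or }\ K'\leq_T B.$$
*In particular, $Uni[A]=Uni$ iff $A$ is recursive.*

*Proof.* ($\Leftarrow$): By monotonicity and Theorem 4.1.

($\Rightarrow$): Assume $K'\not\leq_T B$. After replacing $A$ by $A\oplus\overline A$, it suffices to show that $A$ is r.e. in $B$. Take $D=\overline K$ if $K\not\leq_T B$, and $D=Inf$ otherwise. Then $\overline D$ is r.e. in $B$ and $D$ is not.

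The class $\mathcal C(A,D)$ is in $Uni[A]$, because $A$ finds a solution for each of its instances $\langle x,y\rangle$. If $x\in A$, take $0$. If $x\notin A$ and $D=\overline K$, take $1$. If $x\notin A$ and $D=Inf$, use $K\leq_T A$ to find a positive bound on the finite set $W_y$.

So the class has a $B$-recursive synthesizer $g$. Apply Lemma 4.3 to $U=\{(x,y): a_g(\langle x,y\rangle)\downarrow=0\}$. □

## 5 Uniform Computation via Total Functions

Totality raises the bounds of Theorems 4.1 and 4.2 by one jump, because the output of a total synthesizer can be tested.

**Theorem 5.1.** *(1) $BranchEx\subseteq TUni[A]\iff K'\leq_T A$.*

*(2) $BranchWBC\subseteq TUni[A]\iff TREE\in TUni[A]\iff K''\leq_T A$.*

*Proof.* ($\Leftarrow$): We have $Uni[X]\subseteq TUni[X']$, since $X'$ decides whether an $X$-computation halts. Now use Theorems 4.2 and 4.1.

($\Rightarrow$): For (1), let $k$ be a solution for $e$ iff $W_e\subseteq\{0,\dots,k\}$. The guesses $p(e,\max(W_{e,s}\cup\{0\}))$ EX-learn $\{T_e:e\in Fin\}$. For (2), let $k$ be a solution iff $W_e$ contains all $x\geq k$. The guesses $p(e,s)$ WBC-learn $\{T_e:e\in Cof\}$.

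In either case let $g\leq_T A$ be a total synthesizer for the class. Then $e$ has a solution iff $a_g(e)$ is defined and is a solution. Theorems 4.2 and 4.1 give $K\leq_T A$ in case (1) and $K'\leq_T A$ in case (2). So $A$ decides the solution relation, which is $\Pi_1$ and $\Pi_2$, respectively. As $g$ is total, $A$ also decides whether $a_g(e)$ is defined. Hence $Fin\leq_T A$ in case (1) and $Cof\leq_T A$ in case (2). □

## 6 From Finite to BC-style Branch Learning

We turn to the oracles that learners need in order to capture synthesis.

**Definition 6.1.** Consider the problem whose solutions for $f$ are the indices of $f$, that is, the $k$ with $(\forall n)(\exists t)[\varphi_{k,t}(n)\downarrow=f(n)]$. For this problem let $\mathcal I:=\{T_f:f\in REC\}$. Let $\mathcal P$ be the class of the single-branch trees $\{f\restriction n:n\in\omega\}$, $f\in REC$.

An index of $T_f$ yields an index of $f$, which is a solution. So $\mathcal I\in Uni$ by Lemma 3.2. Clearly $\mathcal P\in BranchOnl$.

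**Theorem 6.2.** *For all $A$: $Uni\not\subseteq BranchOnl[A]$, and hence $Uni\not\subseteq BranchFin[A]$.*

*Proof.* On $T_f$, the first guess of an online learner for $\mathcal I$ would be an index of $f$. This guess depends on only finitely many values of $f$. So $0^\omega$ and some $0^n1^\omega$ would have a common index. □

The next lemma contains the theorem of Adleman and Blum.

**Lemma 6.3.** *Let a machine with oracle $A$ read a function $f$ and enumerate a set $E(f)$. If for every $f\in REC$ the set $E(f)$ is finite and contains an index of $f$, then $A$ is high.*

*Proof.* Let $E_s(f)$ be the part enumerated in $s$ steps; it depends only on $f\restriction s$. Let $d(n)$ be the least $s>n$ such that every $\sigma\in\{0,\dots,n\}^{n+1}$ satisfies
$$(\exists j<n)[\varphi_{j,s}(n)\downarrow=\sigma(n)]\quad\text{or}\quad(\exists j\geq n)[j\in E_s(\sigma0^\omega)].\tag{$*$}$$
Such an $s$ exists: $E(\sigma0^\omega)$ contains an index $j$ of $\sigma0^\omega$, and this $j$ witnesses one of the two clauses for all large $s$. So $d$ is total and $A$-recursive.

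Let $R$ be an infinite recursive set, and write $n^+$ for its least element above $n$. Define $f\in REC$ by $f(n)=0$ for $n\notin R$, and
$$f(n)=\min\bigl(\omega\setminus\{\varphi_{j,n^+}(n): j<n,\ \varphi_{j,n^+}(n)\downarrow\}\bigr)\quad\text{for } n\in R.$$
Then $f(n)\leq n$ for all $n$. Suppose that $n\in R$ and $d(n)\leq n^+$, and consider $(*)$ for $\sigma=f\restriction(n+1)$ and $s=d(n)$. The first clause fails by the choice of $f(n)$. Since $f$ and $\sigma0^\omega$ agree below $n^+$, the second clause gives an element $j\geq n$ of $E(f)$. But $E(f)$ is finite, so $n^+<d(n)$ for almost all $n\in R$.

Therefore a recursive set $R$ is infinite iff
$$(\exists c\in R)(\forall n\in R)\,[\,n\geq c\implies(\exists m\in R)[n<m<d(n)]\,].$$
Applied to $R=\{s:W_{e,s+1}\neq W_{e,s}\}$, this shows that *Inf* is $\Sigma_2$ in $A$, that is, r.e. in $A'$. Lemma 3.5 gives $K'\leq_T A'$. □

**Lemma 6.4.** *If $A$ is high, then $TREE\in BranchEx[A]$.*

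*Proof.* The set of indices of total functions is $\Pi_2$, so it has an $A$-recursive approximation. At stage $s$ print the least $i\leq s$ which currently appears total and such that all finite initial segments computed by $\varphi_{i,s}$ lie in the input tree. Print $0$ if there is none. The least index of a branch passes this test at almost all stages, and each smaller number fails it at almost all stages. □

**Theorem 6.5.** *$A$ is high $\iff Uni\subseteq BranchEx[A]\iff Uni\subseteq BranchBC[A]\iff BranchOnl\subseteq BranchEx[A]$.*

*Proof.* For high $A$ the inclusions hold by Lemma 6.4. If $M^A$ BC-learns $\mathcal I$, then by Fact 3.3 we can apply Lemma 6.3 with $E(f)=V(f)$. If $M^A$ EX-learns $\mathcal P$, apply it with $E(f)$ the set of guesses on $\{f\restriction n:n\in\omega\}$. □

## 7 Weak BC-style Branch Learning

The last row of the table is a matter of composing machines.

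**Theorem 7.1.** *The following are equivalent:*

*(1) $REC\in BC[A]$,*

*(2) $BranchOnl\subseteq BranchBC[A]$,*

*(3) $BranchOnl\subseteq BranchWBC[A]$,*

*(4) $Uni\subseteq BranchWBC[A]$.*

*Proof.* Let $M^A$ witness (1). For (2), run $M^A$ on the branch printed by the online learner. For (4), run it on the characteristic function of the tree and apply a total recursive synthesizer to each guess. Each of (2) and (4) implies (3). Finally, a WBC-learner for $\mathcal P$ yields a BC-learner for *REC*, so (3) implies (1). □

For the degrees of *BranchWBC* we return to safe numbers, and now require them to lie in a given set.

**Lemma 7.2.** *For every infinite $\Pi_2$ set $S$ there is a class $\mathcal C_S\in BranchWBC[S]$ such that for every non-high $B$:*

*(1) $\mathcal C_S\notin BranchBC[B]$.*

*(2) If $\mathcal C_S\in BranchWBC[B]$, then $S$ has an infinite subset which is r.e. in $B$.*

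*Proof.* Let the solutions for $e$ be the elements of $S$ that are safe for $e$, and let $\mathcal C_S:=\{T_e:e\in\omega\}$. With oracle $S$ this class is WBC-learned as follows:

> *On $T_e$, print $p(e,k)$ for all $k\in S$ in increasing order.*

Let $M^B$ be any WBC-learner for $\mathcal C_S$. If all sets $V(e)$ were finite, $B'$ could compute an upper bound $b(e)$ for $V(e)$, since being such a bound is $\Pi_1$ in $B$. As $V(e)$ contains a safe number, $b(e)$ would be safe. By Lemma 3.5, $B$ would be high.

So some $V(e)$ is infinite. By Fact 3.3, $M^B$ does not BC-learn $T_e$, and deleting finitely many elements from $V(e)$ leaves a subset of $S$ which is r.e. in $B$. □

Lemma 7.2(1) with $S=\omega$ and Lemma 6.4 give:

**Corollary 7.3.** *$BranchWBC\subseteq BranchBC[A]\iff A$ is high.*

**Theorem 7.4.** *(1) For all $A\leq_T K$: $BranchWBC[A]\subseteq BranchWBC[B]\iff A\leq_T B$ or $B$ is high.*

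*(2) For all $A$: $BranchWBC[A]=BranchWBC\iff A$ is recursive.*

*Proof of (1).* ($\Leftarrow$): By monotonicity and Lemma 6.4.

($\Rightarrow$): The set $S=\{A\restriction n:n\in\omega\}$ is recursive in $A\leq_T K$, hence $\Pi_2$. If $B$ is not high, then by Lemma 7.2 it enumerates an infinite set of initial segments of $A$. So $A\leq_T B$. □

*Proof of (2).* ($\Leftarrow$) is clear. For ($\Rightarrow$) it suffices by (1) to show $A\leq_T K$. After replacing $A$ by $A\oplus\overline A$, we need only show that $A$ is r.e. in $K$.

The class $\mathcal C(A,Inf)$ of Definition 4.4 is in $BranchEx[A]$:

> *On $T_{\langle x,y\rangle}$, print at stage $s$ the program $p(\langle x,y\rangle,k)$, where $k=0$ if $x\in A$, and $k=\max(W_{y,s}\cup\{1\})$ otherwise.*

So it has a WBC-learner $M$ without oracle. Let $U$ be the set of pairs $(x,y)$ such that, from some point on, no guess of $M$ on $T_{\langle x,y\rangle}$ has a positive answer. This set is $\Sigma_2$, hence r.e. in $K$. On $A\times Inf$ almost all guesses have answer $0$, and on $\overline A\times Fin$ almost all have positive answers. So $U$ contains the first set and is disjoint from the second. Since *Fin* is r.e. in $K$ and *Inf* is not, Lemma 4.3 shows that $A$ is r.e. in $K$. □

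**Corollary 7.5.** *$A$ is high $\iff TREE\in BranchBC[A]\iff TREE\in BranchWBC[A]$.*

*Proof.* The implications from left to right follow from Lemma 6.4 and $BranchBC[A]\subseteq BranchWBC[A]$. If $TREE\in BranchWBC[A]$, then $BranchWBC[K]\subseteq BranchWBC[A]$. By Theorem 7.4(1), either $A$ is high or $K\leq_T A$, in which case $A$ is high as well. □
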